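\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}{\mathrm{Prob}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sparse Random Block Matrices with Heavy Tails:\\
an Ensemble Solvable at Every Average Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting spectral density of an ensemble of sparse random block matrices
is evaluated exactly, for every finite average degree $Z$ of the underlying
Erd\H{o}s--R\'enyi graph. The blocks are i.i.d.\ weighted permutation matrices
with a specific heavy-tailed law, which depends on an index $0<\nu<1/4$.
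The even spectral moments are infinite.

For finite dimension $d$ of the blocks, the resolvent is determined by two
ordinary differential equations of first order. In the limit $d\to\infty$
these equations have a first integral, and one quadrature gives the resolvent
in parametric form. The same spectral law is the limit of a scalar weighted
Erd\H{o}s--R\'enyi matrix with stable random masses on the vertices. It
consists of an atom at the origin and a density which is positive and analytic
elsewhere. Near the origin the density is asymptotic to a power with an explicit
$Z$-dependent exponent if $Z\neq e$, and to an explicit multiple of
$1/(|\lambda|\log^5(1/|\lambda|))$ if $Z=e$.
\end{abstract}

\section{Introduction}

Much of what is known about the spectra of disordered systems was first seen
in a few models that can be solved exactly. The classical examples are Dyson's
chain with gamma distributed couplings \cite{dyson}, Lloyd's model with Cauchy
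potentials \cite{lloyd} and the random regular graph \cite{mckay}. In all of
them the number of neighbours of a site is fixed. In this paper we solve a
model on the Erd\H{o}s--R\'enyi graph, where this number fluctuates around a
finite average $Z$.

The model belongs to the class of real symmetric $Nd\times Nd$ matrices
studied by Cicuta and Pernici \cite{cp},
\begin{equation}\label{A}
A=\begin{pmatrix}
0&\alpha_{1,2}X_{1,2}&\dots&\alpha_{1,N}X_{1,N}\\
\alpha_{2,1}X_{2,1}&0&\dots&\alpha_{2,N}X_{2,N}\\
\dots&\dots&\dots&\dots\\
\alpha_{N,1}X_{N,1}&\alpha_{N,2}X_{N,2}&\dots&0
\end{pmatrix}.
\end{equation}
Here $\alpha_{i,j}=\alpha_{j,i}$ equals $1$ with probability $Z/N$ and $0$
otherwise, and $X_{i,j}=X_{j,i}$ is a copy of a real symmetric random
$d\times d$ matrix $X$. All the variables with $i<j$ are independent.

For $d=1$ the limiting spectrum has been studied for almost forty years. Its
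moments obey recursion relations \cite{bg,ksv}. Its resolvent is determined by
the nonlinear integral equation of Rodgers and Bray \cite{rb,ksv}, or by the
cavity equation \cite{kuhn,bl}. At finite $Z$ these equations are treated
numerically or by approximations; recent accounts are \cite{perez,susy}. The
exact results concern particular features of the spectrum. For the unweighted
graph they include the mass of the atom at the origin \cite{bls}, a transition
near the origin \cite{cs} at the Karp--Sipser point $Z=e$ \cite{ks}, and the
existence of an absolutely continuous part for large $Z$ \cite{ab}. For L\'evy
matrices the cavity equation reduces to an equation for one number
\cite{cb,bag,bcc}, but there every vertex has infinite degree.

For blocks, the moments are sums over the set of all closed walks on trees,
called $S_1$ in \cite{cp}. The density is known in limits where a smaller set
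dominates. The Wigner walks $S_3$ give the semicircle for $Z\to\infty$. The
non-crossing walks $S_2$ give the Effective Medium Approximation for isotropic
blocks of finite rank, when $d,Z\to\infty$ with $Z/d$ fixed \cite{pc,cp2}.
Cicuta and Pernici end \cite{cp} by observing that they know no case in which
the density was evaluated without such a reduction. We are not aware of a
later one.

Our ensemble keeps $Z$ finite. Fix $0<\nu\le 1/4$, and let $w$ be a positive
random variable, the \emph{weight}, with
\begin{equation}\label{Q}
\Prob(w>x)=Q(x)=\sum_{k\ge0}\frac{\nu}{\nu+k}\,\frac{(-x^2)^k}{(k!)^2}.
\end{equation}
Let $\ell$ be uniform in $\{1,\dots,d\}$ and independent of $w$. Given positive
numbers $m_1,\dots,m_d$, the \emph{masses}, the block is
\begin{equation}\label{X}
X_{pq}=\frac{w}{\sqrt{m_pm_q}}\quad\text{if } p+q\equiv\ell \pmod d,
\qquad X_{pq}=0\quad\text{otherwise}.
\end{equation}
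In the limit $d\to\infty$ we take for $m_p$ the quantile of order
$(p-\frac12)/d$ of the positive stable law
\begin{equation}\label{stable}
\av{e^{-xm}}=e^{-x^\nu},\qquad x\ge0 .
\end{equation}
The limit of the spectral distribution, first $N\to\infty$ and then
$d\to\infty$, is denoted by $\mu$. It is also the limit for the scalar
$N\times N$ matrix
\begin{equation}\label{B}
B_{ij}=\frac{\alpha_{i,j}\,w_{i,j}}{\sqrt{m_im_j}},\qquad B_{ii}=0,
\end{equation}
with i.i.d.\ weights \eqref{Q} on the edges and i.i.d.\ masses \eqref{stable}
on the vertices.

The main result is the evaluation of $\mu$ for every $Z>0$. Let $W$ be the
principal branch of the Lambert function. For $c$ above a threshold $c_*(Z)$ put
\begin{equation}\label{sol}
\begin{gathered}
H=c^2+2Ze^{-c},\qquad
v(a)=-W\!\left(-\frac Za\,\exp\frac{Ze^{-a}-H}{a}\right),\\
\zeta=c\,\exp\left(-\int_c^\infty\frac{v(a)}{1-v(a)}\,\frac{da}{a}\right).
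\end{gathered}
\end{equation}
These formulas define $H$ as a function of $\zeta>0$, which extends
analytically to $|\arg\zeta|<\pi/8$. For $\nu<1/4$ the measure $\mu$ consists
of an atom at the origin and the density
\begin{equation}\label{rho}
\rho(\lambda)=\frac{\Im\left[H(\zeta)-\zeta^2\right]}{\pi Z|\lambda|},
\qquad \zeta=|\lambda|^\nu e^{\ii\pi\nu/2}.
\end{equation}

As in the models of Dyson and Lloyd, the disorder is chosen to make the
solution possible. The price is a tail $Q(x)$ of order $x^{-2\nu}$, so the
example cannot be reached by the method of moments. We do not solve any
ensemble with finite moments, such as the one with GOE blocks.

In section 2 we show that the law \eqref{Q} turns the Bessel kernel of Rodgers
and Bray into a step function. The integral equation then becomes a pair of
differential equations, for any $d$ and any masses. In section 3 we show that
stable masses make the pair autonomous and Hamiltonian, and we integrate it.
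Section 4 derives the density and its behaviour at large and small $\lambda$,
including the transition at $Z=e$. Section 5 extends the solution to a stable
random potential and to mixed Poisson degrees of finite variance. Two
technical proofs are in the Appendix.

Two ideas are borrowed from other subjects. Pairing a function with its
reflection and then finding a first integral is the way the mean-field
equations of random matching are solved \cite{mp,pw}; matchings with
exponential weights on the Erd\H{o}s--R\'enyi graph were treated in
\cite{gns}. The positivity of the law \eqref{Q} is equivalent to the positive
definiteness of $(1-|x|^{2\nu})_+$ in the plane, which for $\nu=1/4$ is due to
Pasenchenko \cite{pas}.

\section{The resolvent of the Adjacency block matrix}

In this section $0<\nu\le1/4$ and the masses are arbitrary.

\subsection{The law of the weights}

\begin{lemma}\label{lw}
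Eq.~\eqref{Q} defines a probability law on $(0,\infty)$. For $\Re s>0$,
\begin{equation}\label{key}
\av{1-e^{-sw^2}}=\int_0^1\exp\left(-\tau^{1/\nu}/s\right)d\tau .
\end{equation}
\end{lemma}

\begin{proof}
The series of the Bessel function gives
$Q(x)=\int_0^1J_0(2x\tau^{1/(2\nu)})\,d\tau$. Hence $Q(0)=1$, and
$Q(\infty)=0$ by dominated convergence. We show in the Appendix that $Q'\le0$.
For $s>0$, termwise integration gives
\[
\av{1-e^{-sw^2}}=\int_0^\infty se^{-sy}Q(\sqrt y)\,dy
=\sum_{k\ge0}\frac{\nu}{\nu+k}\frac{(-1/s)^k}{k!},
\]
which is the right side of \eqref{key}. Both sides are analytic for $\Re s>0$.
\end{proof}

The left side of \eqref{key} contains $s$ and the right side $1/s$. This
matches the inversion that occurs at each step of the cavity recursion.

\subsection{Trees with weights and masses}

Let $\M$ be a probability law on $(0,\infty)$. Consider the Galton--Watson tree
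with Poisson$(Z)$ offspring. Give its vertices i.i.d.\ masses of law $\M$ and
its edges i.i.d.\ weights \eqref{Q}. Let $\mathsf A$ be the operator with
entries $w_{i,j}/\sqrt{m_im_j}$ on the edges. We show in the Appendix that it
is almost surely essentially self-adjoint on the finitely supported vectors.
Let $\mu_\M$ be the average of its spectral measure at the root.

\begin{lemma}\label{ltree}
As $N\to\infty$, the spectral distribution of the matrix \eqref{A} with blocks
\eqref{X} converges weakly, almost surely, to $\mu_\M$ with
$\M=\frac1d\sum_p\delta_{m_p}$. That of the matrix \eqref{B}, with i.i.d.\
masses of any law $\M$, converges in the same sense to $\mu_\M$. The map
$\M\mapsto\mu_\M$ is weakly continuous.
\end{lemma}

\begin{proof}
We follow the method of \cite{bl,bcc}. It rests on the following fact
\cite[Theorem VIII.25]{rs}: if self-adjoint operators converge to a
self-adjoint operator on every vector of a common core, their resolvents
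converge strongly.

The ball of fixed radius around a random vertex of the Erd\H{o}s--R\'enyi graph
converges in law to that of the tree. By Skorokhod's theorem the weighted balls
may be coupled so that they converge almost surely. The finitely supported
vectors are a common core, so the averaged spectral distribution of $B$
converges to $\mu_\M$.

The matrix $A$ is the weighted adjacency matrix of a $d$-fold cover of the
graph: $(i,p)$ is joined to $(j,\ell_{i,j}-p)$ when $\alpha_{i,j}=1$. Choose
$(i,p)$ uniformly. If the ball around $i$ is a tree, it lifts isomorphically to
the ball around $(i,p)$. The $\ell_{i,j}$ are independent and uniform, so the
second coordinates of the lifted vertices are independent and uniform too.
Their masses are therefore i.i.d.\ with law $\frac1d\sum_p\delta_{m_p}$, and
the previous argument applies.

To pass to almost sure convergence, group the variables attached to the vertex
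$i$ and to the pairs $(i,j)$ with $j<i$. A change of one group alters only one
block row and one block column. By interlacing, it alters the spectral
distribution function by at most $2/N$. By the bounded differences inequality,
a deviation $\varepsilon$ from the mean at a given point has probability at
most $2e^{-N\varepsilon^2/2}$, which is summable.

Finally, if $\M_n\to\M$, couple the masses on one tree so that they converge at
every vertex, and use the common core again.
\end{proof}

Let $g(z)=\int\mu_\M(d\lambda)/(z-\lambda)$ and write $z=\ii\eta$, with
$\Re\eta>0$. Let $m$ be the mass of the root, let $G$ be the entry of
$(z-\mathsf A)^{-1}$ at the root, and put $Y=\ii G/m$. Then $Y$ is analytic in
$\eta$ and $\Re Y>0$. A tree is bipartite, so the spectral measure at the root
is symmetric, and $Y>0$ for $\eta>0$. The Schur complement formula gives
\begin{equation}\label{cav}
\frac1Y=\eta m+\sum_{j=1}^{n}w_j^2Y_j,\qquad zg(z)=\av{\eta mY}.
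\end{equation}
Here $n$ is Poisson$(Z)$, the $Y_j$ are copies of $Y$, and
$m,n,w_1,Y_1,w_2,Y_2,\dots$ are independent.

\subsection{The differential equations, for finite $d$}

For $\eta>0$ and $t>0$ put
\[
\Lambda(t)=\int e^{-\eta m t^{1/\nu}}\M(dm).
\]
For blocks of finite dimension this is
$\frac1d\sum_pe^{-\eta m_pt^{1/\nu}}$. The case $d=1$, $m_1=1$ is the
Erd\H{o}s--R\'enyi matrix with i.i.d.\ scalar weights \eqref{Q}.

\begin{theorem}\label{t1}
Let $Z>0$, $0<\nu\le1/4$ and $\eta>0$, and let $\M$ be any law on $(0,\infty)$.
The equation
\begin{equation}\label{ueq}
u(t)=Zt\int_0^{1/t}\Lambda(s)\,e^{-u(s)}\,ds,\qquad t>0,
\end{equation}
has a unique nonnegative solution. It is nondecreasing and bounded by $Z$, and
\begin{equation}\label{gu}
\ii\eta\,g(\ii\eta)=-\int_0^\infty\Lambda'(t)\,e^{-u(t)}\,dt .
\end{equation}
The functions $u(t)$ and $\tilde u(t)=u(1/t)$ form the unique bounded
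nonnegative solution on $t\ge1$ of
\begin{equation}\label{ode}
tu'=u-Z\Lambda(1/t)\,e^{-\tilde u},\qquad
t\tilde u'=-\tilde u+Z\Lambda(t)\,e^{-u},\qquad u(1)=\tilde u(1).
\end{equation}
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{fu}
f(t)=\av{e^{-t^{1/\nu}/Y}},\qquad
u(t)=Z\av{1-e^{-t^{1/\nu}w^2Y}},
\end{equation}
with $w$ independent of $Y$. Then $u$ is nondecreasing and $0\le u\le Z$.
Averaging \eqref{cav} over the Poisson variable gives $f=\Lambda e^{-u}$.
Lemma \ref{lw}, with $s=t^{1/\nu}Y$, gives
\[
u(t)=Z\int_0^1f(\tau/t)\,d\tau ,
\]
which is \eqref{ueq}. Writing $Y=\int_0^\infty e^{-x/Y}dx$ we find
\[
\av{\eta mY}=\int_0^\infty\av{\eta m\,e^{-x\eta m}}e^{-u(x^\nu)}\,dx ,
\]
and the substitution $t=x^\nu$ gives \eqref{gu}.

For uniqueness we adapt a symmetry argument used for matchings \cite{pw}.
Write \eqref{ueq} as $u=\mathcal Tu$. The map $\mathcal T$ reverses the order
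of nonnegative functions, and it sends nondecreasing functions to
nondecreasing functions. Its even iterates, started from $0$, increase to a
limit $u_-$, and its odd iterates decrease to a limit $u_+\ge u_-$. Every
nonnegative solution lies between $u_-$ and $u_+$, and
$u_\pm=\mathcal Tu_\mp$. In particular the $u_\pm$ are $C^1$ and nondecreasing,
and they vanish at $0+$.

The functions $f_\pm=\Lambda e^{-u_\pm}$ decrease from $1$ to $0$. Let $T_+$
and $T_-$ be independent, with $\Prob(T_\pm>t)=f_\pm(t)$. Then
$u_\pm(t)=Z\av{\min(1,tT_\mp)}$. Since $\int_0^\infty f_\pm'\,dt=-1$,
\[
1+\int_0^\infty\Lambda'e^{-u_\pm}\,dt=\int_0^\infty f_\pm\,u_\pm'\,dt
=\av{u_\pm(T_\pm)}=Z\av{\min(1,T_+T_-)}.
\]
The last expression is the same for both signs. As $\Lambda'<0$ and
$u_+\ge u_-$, this forces $u_+=u_-$.

Differentiation of \eqref{ueq} gives \eqref{ode}. Conversely, extend a bounded
nonnegative solution of \eqref{ode} to $t<1$ by $u(t)=\tilde u(1/t)$. Then
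$(u/t)'=-Zt^{-2}\Lambda(1/t)e^{-u(1/t)}$ for all $t>0$, and integration from
$t$ to $\infty$ gives \eqref{ueq}.
\end{proof}

\section{The large-$d$ limit}

From now on $\M$ is the stable law \eqref{stable}. By Lemma \ref{ltree},
$\mu=\mu_\M$ is both the double limit for the block matrix $A$ and the limit
for the scalar matrix $B$.

\subsection{The range of the parameter}

The range of $c$ in \eqref{sol} is fixed by the function
\begin{equation}\label{h}
h(a)=a+a\log\frac Za+Ze^{-a},\qquad a>0 ,
\end{equation}
whose derivatives are
\[
h'(a)=\log\frac Za-Ze^{-a},\qquad h''(a)=\frac{Zae^{-a}-1}{a}.
\]
Its critical points are the solutions of $a=Z\exp(-Ze^{-a})$, and the
decreasing map $a\mapsto Ze^{-a}$ permutes them. One of them is
$\omega=W(Z)$, for which $\omega=Ze^{-\omega}$. Let $a_*$ be the largest one and
$b_*=Ze^{-a_*}$ the smallest. Note that $h'(0+)=+\infty$ and
$h'(\infty)=-\infty$.

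If $Z\le e$, the function $h$ is strictly concave and $a_*=b_*=\omega\le1$. If
$Z>e$, then $\omega>1$ and $h''(\omega)>0$, while $h''$ has exactly two zeros.
By Rolle's theorem there are exactly three critical points
$b_*<\omega<a_*$, and the outer two are nondegenerate maxima. In both cases
\begin{equation}\label{Hs}
H_*:=\max h=h(a_*)=h(b_*)=a_*+b_*+a_*b_*,\qquad
\sigma^2:=-a_*h''(a_*)=1-a_*b_* .
\end{equation}
We take $\sigma\ge0$. Then $0<\sigma<1$ for $Z\ne e$, and $\sigma=0$ for $Z=e$.

On $[\omega,\infty)$ the function $c^2+2Ze^{-c}$ increases strictly, starting
from $h(\omega)\le H_*$. We define $c_*\ge\omega$ by
\[
c_*^2+2Ze^{-c_*}=H_* .
\]
For all $a>0$ and real $b$ one has the identity
\begin{equation}\label{ident}
ab+Ze^{-a}+Ze^{-b}=h(a)+a\,(v-1-\log v),\qquad v=\frac{Ze^{-b}}{a}.
\end{equation}
For $Z\le e$ we have $c_*=a_*$. For $Z>e$, eq.~\eqref{ident} with $a=b=a_*$
gives $a_*^2+2Ze^{-a_*}>H_*$, so that $\omega<c_*<a_*$.

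Let $c>c_*$, so that $H=c^2+2Ze^{-c}>H_*$. The equation
\begin{equation}\label{v}
v-1-\log v=\frac{H-h(a)}{a}
\end{equation}
has one root in $(0,1)$, which decreases strictly with $H$. It satisfies
$ve^{-v}=\frac Za\exp\frac{Ze^{-a}-H}{a}$, so it is the function $v(a)$ of
\eqref{sol}. Since $v=O(1/a)$ at infinity, the integral in \eqref{sol}
converges. It decreases with $c$, so $\zeta(c)$ is strictly increasing.

\subsection{The limiting resolvent}

\begin{theorem}\label{t2}
Let $Z>0$. The function $\zeta(c)$ of \eqref{sol} is an increasing bijection
from $(c_*,\infty)$ onto $(0,\infty)$. Use its inverse to regard $c$ and $H$ as
functions of $\zeta$, and put
\begin{equation}\label{P}
P(\zeta)=\frac{H(\zeta)-\zeta^2}{Z}-1 .
\end{equation}
For every $0<\nu\le1/4$, the limiting law $\mu$ of the ensemble with weights
\eqref{Q} and masses \eqref{stable} is symmetric and satisfies
\begin{equation}\label{main}
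\ii\eta\,g(\ii\eta)=\int\frac{\eta^2}{\eta^2+\lambda^2}\,\mu(d\lambda)
=P(\eta^\nu),\qquad\eta>0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\eta>0$. In this proof $\zeta$ denotes $\eta^\nu$ and $P$ denotes the
left side of \eqref{main}; we shall show that they are related by \eqref{sol}
and \eqref{P}. By \eqref{stable}, $\Lambda(t)=e^{-\zeta t}$. Put
\[
a(t)=\zeta t+u(t),\qquad b(t)=a(1/t).
\]
Equations \eqref{ueq} and \eqref{gu} become
\begin{equation}\label{aeq}
a(t)=\zeta t+Zt\int_0^{1/t}e^{-a(s)}ds,\qquad
P=\zeta\int_0^\infty e^{-a(t)}dt .
\end{equation}
The operator $t\frac d{dt}-1$ annihilates $\zeta t$. Therefore the spectral
parameter disappears from the differential equations:
\begin{equation}\label{ham}
ta'=a-Ze^{-b},\qquad tb'=-b+Ze^{-a}.
\end{equation}
In the time $\log t$ these are Hamilton's equations for the function
$ab+Ze^{-a}+Ze^{-b}$. This function is thus equal to a constant $H$ along the
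solution.

We evaluate $H$ at two times. At $t=1$, with $c=a(1)=b(1)$, we get
$H=c^2+2Ze^{-c}$. As $t\to\infty$, eq.~\eqref{aeq} gives $a/t\to\zeta$ and
$tb\to\zeta+ZP/\zeta$. Hence
\[
H=\zeta^2+ZP+Z ,
\]
which is \eqref{P}.

It remains to relate $c$ to $\zeta$. Since $u$ is nondecreasing,
$a'\ge\zeta>0$, and $a(t)$ runs through $(0,\infty)$. Put $v=Ze^{-b}/a$. The
first equation in \eqref{ham} reads $ta'=a(1-v)$, so $0<v<1$. By
\eqref{ident}, $v$ solves \eqref{v}, and $H>h(a)$ for every $a>0$. Thus
$H>H_*$. At $t=1$ the inequality $v<1$ means $c>\omega$. Together these give
$c>c_*$. Finally,
\[
\frac{d\log(a/t)}{d\log a}=1-\frac1{1-v}=-\frac{v}{1-v}.
\]
Integrate from $t=1$, where $a/t=c$, to $t=\infty$, where $a/t=\zeta$. The
result is the last formula in \eqref{sol}.

Since $\eta$ was arbitrary, the strictly increasing function $\zeta(c)$ takes
every positive value. It is therefore a bijection, and \eqref{main} follows.
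\end{proof}

\section{The spectral density}

The function $P$ does not depend on $\nu$. This allows us to use the ensemble
with $\nu=1/4$ to continue $P$ analytically, and then to read off the density
of the ensembles with $\nu<1/4$.

\subsection{Two formulas for the density}

For real $k$ put
\[
\chi(k)=\int_{c_*}^\infty\zeta(c)^{\ii k}\,\frac{d}{dc}
\left[\frac{c^2+2Ze^{-c}-\zeta(c)^2}{Z}\right]dc .
\]

\begin{theorem}\label{t3}
Let $Z>0$. The functions $c(\zeta)$, $H(\zeta)$ and $P(\zeta)$ extend
analytically to the sector $|\arg\zeta|<\pi/8$. For $0<\nu<1/4$,
\begin{equation}\label{dec}
\mu(d\lambda)=\left(\frac{a_*+b_*+a_*b_*}{Z}-1\right)\delta_0(d\lambda)
+\rho(\lambda)\,d\lambda ,
\end{equation}
where $\rho$ is given by \eqref{rho}. It is real analytic and strictly positive
for $\lambda\ne0$. It is also given by the absolutely convergent integral
\begin{equation}\label{four}
\rho(\lambda)=\frac1{2\pi^2|\lambda|}\int_{-\infty}^\infty
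|\lambda|^{-\ii k}\,\frac{\sinh(\pi k/2)}{k}\,\chi(k/\nu)\,dk ,
\end{equation}
which uses \eqref{sol} only for real $c$.
\end{theorem}

\begin{proof}
Let $\bar\mu$ be the limiting law for $\nu=1/4$. In that ensemble
$\eta=\zeta^4$, so the half-plane $\Re\eta>0$ corresponds to the sector. By
\eqref{fu} and \eqref{main},
\begin{equation}\label{cont}
c(\zeta)=\zeta+Z\av{1-e^{-w^2Y}},\qquad
P(\zeta)=\int\frac{\zeta^8}{\zeta^8+\lambda^2}\,\bar\mu(d\lambda).
\end{equation}
Both expressions are analytic in the sector, and so is $H=c^2+2Ze^{-c}$. The
second shows that $P$ is bounded in every smaller sector. It also shows that
$\Im P>0$ for $0<\arg\zeta<\pi/8$, because $\bar\mu\ne\delta_0$.

Now let $\nu<1/4$. By \eqref{main} and the identity theorem,
$zg(z)=P((-\ii z)^\nu)$ for $\Im z>0$. Since $\pi\nu/2<\pi/8$, the right side
continues analytically across the real axis away from $0$. By Stieltjes
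inversion $\mu$ has there the analytic density
\[
-\frac1\pi\Im g(\lambda+\ii0)
=\frac{1}{\pi|\lambda|}\Im P\left(|\lambda|^\nu e^{\ii\pi\nu/2}\right)>0 .
\]
This is \eqref{rho}. Letting $\eta\to0$ in \eqref{main} gives
$\mu(\{0\})=H_*/Z-1$.

To prove \eqref{four}, put $\eta=e^y$ in \eqref{main}. The measure
$dP(e^{\nu y})$ is then the convolution of two measures. One is the image of
$\mu$, restricted to $\lambda\neq0$, under $\lambda\mapsto\log|\lambda|$. The
other has distribution function $1/(1+e^{-2y})$ and characteristic function
$(\pi k/2)/\sinh(\pi k/2)$. Hence, for every $\nu\le1/4$,
\begin{equation}\label{mel}
\int_{\lambda\ne0}|\lambda|^{\ii k}\mu(d\lambda)
=\frac{\sinh(\pi k/2)}{\pi k/2}\,\chi(k/\nu).
\end{equation}
The case $\nu=1/4$ gives $|\chi(k)|\le(\pi k/8)/\sinh(\pi k/8)$. For $\nu<1/4$
the right side of \eqref{mel} therefore decays exponentially, and Fourier
inversion gives \eqref{four}.
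\end{proof}

The atom in \eqref{dec} equals the known one for the unweighted graph
\cite{bls}, which is a check on the solution.

\subsection{Large eigenvalues}

\begin{proposition}\label{ptail}
Let $Z>0$ and $0<\nu<1/4$, and let $C_k$ be the Catalan numbers. There is
$\theta>0$ such that, as $|\lambda|\to\infty$,
\[
\rho(\lambda)=\frac1\pi\sum_{k\ge1}(-1)^{k-1}
\frac{C_kZ^k\sin(\pi\nu k)}{|\lambda|^{1+2\nu k}}
+O\left(e^{-\theta|\lambda|^\nu}\right).
\]
\end{proposition}

\begin{proof}
Let $\zeta>0$ be large and $I=P(\zeta)/\zeta$. From \eqref{aeq} and
$a(t)\ge\zeta t$,
\[
0\le(\zeta+ZI)t-a(t)=Zt\int_{1/t}^\infty e^{-a(s)}ds
\le\frac{Zt}{\zeta}e^{-\zeta/t}.
\]
It follows that
\[
0\le I-\frac1{\zeta+ZI}\le\frac Z\zeta\int_0^\infty t\,e^{-\zeta(t+1/t)}dt .
\]
Multiplying by $\zeta+ZI$ we obtain $P+ZP^2/\zeta^2=1+O(e^{-2\zeta})$. This is
the equation of the Catalan generating function, up to the error term. Hence
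\[
R(\zeta)=P(\zeta)-\sum_{k\ge0}C_k(-Z/\zeta^2)^k
\]
is $O(e^{-2\zeta})$ on the positive axis. Fix $\pi\nu/2<\phi<\pi/8$. For large
$r$ the functions $R(r\zeta)$ are analytic and uniformly bounded on
$\{\frac12\le|\zeta|\le2,\ 0\le\arg\zeta\le\phi\}$, and they are $O(e^{-r})$ on
its real side. The two-constants theorem gives
$R(re^{\ii\pi\nu/2})=O(e^{-\theta r})$. Now use \eqref{rho}.
\end{proof}

The coefficients $C_kZ^k$ are the contributions of the Wigner walks. The
expansion at infinity therefore shows no trace of the transition that we
describe next.

\subsection{Small eigenvalues and the transition at $Z=e$}

\begin{theorem}\label{t4}
Let $0<\nu<1/4$. As $\lambda\to0$,
\[
\rho(\lambda)\sim
\begin{cases}
C\,|\lambda|^{-1+2\nu\sqrt{1-W(Z)^2}}, & 0<Z<e,\\[6pt]
\dfrac{3\,\Gamma(1/4)^8}{64\pi^2e\,\nu^4}\,
\dfrac1{|\lambda|\log^5(1/|\lambda|)}, & Z=e,\\[12pt]
C\,|\lambda|^{-1+\nu\sqrt{1-a_*b_*}}, & Z>e,
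\end{cases}
\]
where $C=C(Z,\nu)>0$.
\end{theorem}

\begin{proof}
We first find the behaviour of $P$ on the positive axis. By \eqref{v},
$\partial v/\partial H=-v/(a(1-v))$. By \eqref{ident}, $v(c)=Ze^{-c}/c$.
Differentiation of \eqref{sol} then gives
\begin{equation}\label{der}
\frac{d\log\zeta}{dH}=\frac1{2(c-Ze^{-c})^2}
+\int_c^\infty\frac{v}{(1-v)^3}\,\frac{da}{a^2}.
\end{equation}
Put $\varepsilon=H-H_*$ and $x=a-a_*$, and let $\varepsilon\to0$. On
$[c_*,\infty)$ the function $h$ equals $H_*$ only at $a_*$. So the part of the
integral outside a fixed neighbourhood of $a_*$ stays bounded. Inside it we
use $v-1-\log v=\frac12(1-v)^2+O((1-v)^3)$, which gives
\begin{equation}\label{loc}
\frac{v}{(1-v)^3a^2}=
\frac{1+O(\sqrt\varepsilon+|x|)}
{\sqrt{a_*}\,\bigl[2\varepsilon+2(H_*-h(a))\bigr]^{3/2}} .
\end{equation}
For $Z\ne e$ we have $2(H_*-h(a))=\xi^2(1+O(x))$, with
$\xi=\sigma x/\sqrt{a_*}$. The error terms in \eqref{loc} then contribute
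$O(\varepsilon^{-1/2})$ to the integral.

\smallskip\noindent\emph{The case $Z>e$.}
Here $\omega<c_*<a_*$. The first term of \eqref{der} is bounded, and the
whole peak lies in the range of integration. Thus
\[
\frac{d\log\zeta}{dH}
=\frac1\sigma\int_{-\infty}^\infty\frac{d\xi}{(2\varepsilon+\xi^2)^{3/2}}
+O(\varepsilon^{-1/2})
=\frac1{\sigma\varepsilon}+O(\varepsilon^{-1/2}).
\]

\smallskip\noindent\emph{The case $Z<e$.}
Here $c_*=a_*=\omega$ and $\sigma^2=1-\omega^2$. Up to relative errors
$O(\sqrt\varepsilon)$,
\[
\varepsilon=(1+\omega)(c-\omega)^2,\qquad c-Ze^{-c}=(1+\omega)(c-\omega).
\]
To the same accuracy, the first term of \eqref{der} is
$1/(2(1+\omega)\varepsilon)$, and the integral starts at
$\xi_0=\sqrt{(1-\omega)\varepsilon/\omega}$. Since
\[
\frac1\sigma\int_{\xi_0}^\infty\frac{d\xi}{(2\varepsilon+\xi^2)^{3/2}}
=\frac1{2\sigma\varepsilon}
\left(1-\frac{\xi_0}{\sqrt{2\varepsilon+\xi_0^2}}\right)
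=\frac1{2\sigma\varepsilon}-\frac1{2(1+\omega)\varepsilon},
\]
we obtain $d\log\zeta/dH=1/(2\sigma\varepsilon)+O(\varepsilon^{-1/2})$.

Put $\gamma=\sigma$ in the first case and $\gamma=2\sigma$ in the second. The
error terms are integrable at $\varepsilon=0$, so
$\varepsilon\sim C'\zeta^\gamma$ for some $C'>0$. As $\gamma<2$, the term
$\zeta^2$ in \eqref{P} is negligible, and
\begin{equation}\label{reg}
\zeta P'(\zeta)\sim\frac{\gamma C'}{Z}\,\zeta^\gamma\qquad(\zeta\to0+).
\end{equation}

\smallskip\noindent\emph{The case $Z=e$.}
Now $a_*=1$ and $h'(1+x)=-x^3/6+O(x^4)$, so
$2(H_*-h(a))=\frac{x^4}{12}(1+O(x))$. Both $c-1$ and $c-Ze^{-c}$ are of order
$\sqrt\varepsilon$. The first term of \eqref{der}, the errors in \eqref{loc}
and the missing interval $0<x<c-1$ each contribute $O(\varepsilon^{-1})$.
With $K=\Gamma(1/4)^2/(4\sqrt\pi)$ one has
$\int_0^\infty(1+y^4)^{-3/2}dy=K/2$. Therefore
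\[
\frac{d\log\zeta}{dH}\sim\int_0^\infty
\frac{dx}{(2\varepsilon+x^4/12)^{3/2}}
=\frac{6^{1/4}K}{4}\,\varepsilon^{-5/4}.
\]
Integration gives $\varepsilon\sim6K^4/\log^4(1/\zeta)$, and then
\begin{equation}\label{crit}
\zeta P'(\zeta)\sim\frac{24K^4}{e\,\log^5(1/\zeta)}\qquad(\zeta\to0+).
\end{equation}
In this case we put $\gamma=0$.

\smallskip\noindent\emph{Passage to complex $\zeta$.}
For $r>0$ let
\[
F_r(\zeta)=\frac{P(r\zeta)-P(r)}{rP'(r)} .
\]
With $q=\zeta^8$ and $s=r^8$, eq.~\eqref{cont} gives
\[
P(r\zeta)-P(r)=\int\frac{(q-1)\,s\lambda^2\,\bar\mu(d\lambda)}
{(sq+\lambda^2)(s+\lambda^2)},\qquad
rP'(r)=8\int\frac{s\lambda^2\,\bar\mu(d\lambda)}{(s+\lambda^2)^2}.
\]
The ratio $(s+\lambda^2)/|sq+\lambda^2|$ is bounded, uniformly in $s$ and
$\lambda$, for $q$ in a compact set disjoint from $(-\infty,0]$. So the
family $F_r$ is locally bounded in the sector. For $\zeta>0$, \eqref{reg} and
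\eqref{crit} give $F_r(\zeta)\to(\zeta^\gamma-1)/\gamma$ as $r\to0$, with limit
$\log\zeta$ if $\gamma=0$. By Vitali's theorem the same holds in the whole
sector. Hence, for $0<\phi<\pi/8$,
\[
\Im P(re^{\ii\phi})\sim rP'(r)\,\frac{\sin\gamma\phi}{\gamma},
\]
where the last factor is $\phi$ if $\gamma=0$. Take $\phi=\pi\nu/2$ and
$r=|\lambda|^\nu$ in \eqref{rho}. For $Z=e$ the resulting constant is
$12K^4/(e\nu^4)$, which is the one stated.
\end{proof}

The exponent $\gamma$ tends to zero as $Z\to e$ from either side. At the
transition the density has a singularity of the kind found by Dyson for the
chain \cite{dyson}, with the fifth power of the logarithm in place of the
third.

\section{Related matrix ensembles}

The solution survives two changes of the scalar matrix \eqref{B}. In both,
$0<\nu\le1/4$ and the weights have the law \eqref{Q}.

\subsection{A stable random potential}

\begin{proposition}
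Add to $B$ the diagonal entries $V_i/m_i$, where the $V_i$ are i.i.d.,
independent of the other variables, with
$\av{e^{\ii kV}}=e^{-\Delta|k|^\nu}$ and $\Delta>0$. The limiting resolvent is
given by
\[
zg(z)=\frac{(-\ii z)^\nu}{\zeta}\,P(\zeta),\qquad
\zeta=(-\ii z)^\nu+\Delta,\qquad \Im z>0 .
\]
\end{proposition}

\begin{proof}
A real diagonal term does not affect the proofs of self-adjointness and of
Lemma \ref{ltree}. It adds $\ii V$ to the expression for $1/Y$ in \eqref{cav}.
Let $\eta>0$. A change of sign of all the $V_i$ turns $\mathsf A$ into an
operator unitarily equivalent to $-\mathsf A$, by the sign change on one side
of the bipartition, and it turns $Y$ into $\bar Y$. Since $\Re Y>0$, the
function $u$ of \eqref{fu} is thus real and nonnegative.

Now $f(t)=e^{-\zeta t-u(t)}$ with $\zeta=\eta^\nu+\Delta$. By Lemma \ref{lw},
$u$ solves \eqref{ueq} with $\Lambda(t)=e^{-\zeta t}$. By uniqueness it is the
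function found in section 3. Hence
$\av{\eta mY}=\eta^\nu\int_0^\infty f\,dt=\eta^\nu P(\zeta)/\zeta$. Both sides
are analytic for $\Re\eta>0$.
\end{proof}

\subsection{Mixed Poisson degrees}

Let $\kappa_i>0$ be i.i.d., with $\av\kappa=1$ and $\av{\kappa^2}<\infty$.
Join $i$ and $j$ with probability $\min(1,Z\kappa_i\kappa_j/N)$, and replace
the stable mass $m_i$ by $\kappa_i^{1/\nu}m_i$. This includes graphs with
power-law degrees of finite variance. Put $\Phi(a)=\av{e^{-\kappa a}}$.

\begin{proposition}
For this ensemble $\ii\eta\,g(\ii\eta)=(H-\zeta^2)/Z-1$ for $\eta>0$, where
$\zeta=\eta^\nu$ and
\[
H=c^2+2Z\Phi(c),\qquad
\zeta=c\,\exp\left(-\int_c^\infty\frac{v}{1-v}\frac{da}a\right),\qquad
v=-\frac{Z\Phi'(b)}{a}.
\]
Here $b$ is the largest positive root of $ab+Z\Phi(a)+Z\Phi(b)=H$. The number
$c$ is the unique solution for which $c>-Z\Phi'(c)$ and this root exists, with
$v<1$, for all $a\ge c$.
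\end{proposition}

\begin{proof}
In the limiting tree a vertex of type $\kappa$ has Poisson$(Z\kappa)$
children, and the types of the vertices other than the root are size-biased
\cite[Chapter 3]{hof}. Self-adjointness is shown in the Appendix, and the
proof of Lemma \ref{ltree} is unchanged. Given the type of a vertex, the
computation in Theorem \ref{t1} gives $\av{e^{-t^{1/\nu}/Y}}=e^{-\kappa a(t)}$,
where $a(t)-\zeta t$ is nondecreasing. Averaging over the types we obtain
\eqref{aeq} with $e^{-a}$ replaced by $-\Phi'(a)$ in both integrals.

The first integral is now $ab+Z\Phi(a)+Z\Phi(b)$. Its values at $t=1$ and
$t=\infty$ are $c^2+2Z\Phi(c)$ and $\zeta^2+ZP+Z$. It is convex in $b$, and
along the solution its $b$-derivative is $a(1-v)=ta'>0$. So $b(t)$ is the
largest root, $v<1$ and $c>-Z\Phi'(c)$. The quadrature follows as in Theorem
\ref{t2}. Among the values of $c$ allowed in the statement, a larger one gives
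larger $H$, larger $b$ and smaller $v$. It thus gives larger $\zeta$, and $c$
is unique.
\end{proof}

\section{Conclusions}

We have evaluated the spectral density of an Erd\H{o}s--R\'enyi ensemble at
every finite average degree, below and above the percolation threshold. The
solution has two ingredients. The law of the weights reduces the cavity
equation to a planar differential system, for blocks \eqref{X} of any
dimension. The stable masses, reached as $d\to\infty$, move the spectral
parameter into the boundary conditions, and the system becomes integrable.

No class of walks is neglected in this solution. If the edges with $w>R$ are
deleted, the blocks become bounded for each $d$, and every walk of $S_1$
contributes a positive amount to the moments. By interlacing, the deletion
changes the limiting distribution function by at most $ZQ(R)$, uniformly in
$d$. The closed formula, however, holds only for $R=\infty$. To find one for
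blocks with finite moments remains an open problem. We have also not studied
the localization of the eigenvectors.

\section{Appendix}

\subsection*{Positivity of the law of the weights}

From $Q(x)=2\nu\int_0^1r^{2\nu-1}J_0(2xr)\,dr$ we get
\[
-Q'(x)=4\nu(2x)^{-2\nu-1}\int_0^{2x}s^{2\nu}J_1(s)\,ds .
\]
We show that the integral is nonnegative by a classical Sturm comparison
\cite{makai}. The function $y(s)=\sqrt s\,J_1(s)$ solves $y''+qy=0$, where
$q(s)=1-3/(4s^2)$ is increasing. Let $j$ be a positive zero of $y$, and let
$y_\pm(s)=|y(j\pm s)|$ on the two arches adjacent to $j$. These functions have
the same initial data at $s=0$. As long as both are positive,
\[
(y_+'y_--y_+y_-')'=\bigl(q(j-s)-q(j+s)\bigr)\,y_+y_-<0 .
\]
So $y_+/y_-$ decreases from $1$. The right arch is therefore no longer than the
left one and, after reflection, lies below it. The areas of the arches
decrease, their signs alternate and the first is positive. Hence
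$L(s)=\int_0^sy\ge0$ for all $s$. For $\nu\le1/4$, integration by parts gives
\[
\int_0^Ss^{2\nu}J_1(s)\,ds=S^{2\nu-1/2}L(S)
+\left(\tfrac12-2\nu\right)\int_0^Ss^{2\nu-3/2}L(s)\,ds\ge0 .
\]

\subsection*{Self-adjointness on the tree}

We use the criterion of \cite{bcc}, with its proof. Call a vertex $i$
\emph{bad} if the sum of $\mathsf A_{ij}^2$ over its children $j$ exceeds $R$.
Let $\epsilon_R$ be the probability of this event for a vertex with
$1+\mathrm{Poisson}(Z)$ children. It tends to $0$ as $R\to\infty$. Consider the
descending paths $i_0,\dots,i_{2n}$ from the root on which
$i_0,i_2,\dots,i_{2n-2}$ are bad. These $n$ events involve disjoint sets of
masses and weights, so the expected number of such paths is
$(Z^2\epsilon_R)^n$. Choose $R$ with $Z^2\epsilon_R<1$. Applying the bound to
every subtree, we see that almost surely there is no infinite descending path
of bad vertices.

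For the tree of section 5.2 the same count applies to the paths from any
vertex other than the root. The factor $Z$ becomes $Z\av{\kappa^2}$, and the
types along the path are biased by $\kappa^2$ in the definition of
$\epsilon_R$. The conclusion is the same.

Start from the ball of radius $n$ and repeatedly add all the children of every
bad vertex already included. By K\"onig's lemma we obtain a finite connected
set $\Omega_n$. A vertex of $\Omega_n$ with a neighbour outside is not bad, and
a vertex outside has at most one neighbour in $\Omega_n$. Suppose that
$\psi\in\ell^2$ solves $\mathsf A^*\psi=\pm\ii\psi$. Multiply by $\bar\psi_i$,
sum over $\Omega_n$ and take imaginary parts. The terms internal to $\Omega_n$
have a real sum, so
\[
\sum_{i\in\Omega_n}|\psi_i|^2
\le\Bigl|\sum_{i\in\Omega_n,\ j\notin\Omega_n}\bar\psi_i\mathsf A_{ij}\psi_j\Bigr|
\le\sqrt R\,\|\psi\|\Bigl(\sum_{j\notin\Omega_n}|\psi_j|^2\Bigr)^{1/2}.
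\]
The right side tends to $0$ as $n\to\infty$. Hence $\psi=0$, and $\mathsf A$ is
essentially self-adjoint.

\end{document}
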